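# Differential Privacy with an Unknown Sensitivity Profile: Coordinate-wise Disparity Can Be Exploited at a Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-identical noise improves a private vector sum when its coordinates have unequal sensitivities, but calibrating it requires the sensitivity profile $\lambda$. We determine the cost of not knowing this profile. We give an $(\epsilon,\delta)$-differentially private algorithm that chooses all coordinate-wise clipping thresholds from the data. On every dataset, its $\ell_2$-error is within a universal constant of the minimum over $\lambda$ of the clipping bias plus $(\sqrt{\log(1/\delta)}\,\|\lambda\|_1+\log(1/\delta)\|\lambda\|_2)/\epsilon$. The first term is the error of the optimal non-identical Gaussian mechanism for a public profile. The bound does not involve the dimension, the number of records or their range, and it is tight for every profile. Under pure differential privacy, we determine the optimal error, up to constants, when the sensitivities are known but their locations are not. All results extend to $\ell_p$-errors.

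**Index Terms:** Differential privacy, sensitivity profile, adaptive clipping, oracle inequality, non-identical noise.

## I. Introduction

Differential privacy (DP) limits the influence of any single record on a released statistic [2]. A sum of vectors is usually privatized by clipping the records and adding noise. When coordinate $i$ is clipped at $\lambda_i$, the vector $\lambda$ is the *sensitivity profile* of the query. Muthukrishnan and Kalyani [1] derived the best independent but not identically distributed (i.n.i.d.) Gaussian and Laplace noise for a given profile. Their errors depend on norms of $\lambda$ and can stay bounded as the dimension $K$ grows.

However, a good profile is itself a function of the private data, and it has as many entries as the query. In this article, we ask how much of the gain remains when the profile is not supplied.

### A. Prior works

The calibrations in [1], [3] take the profile as an input. The private choice of a single clipping radius is studied in [4]–[6], but one radius cannot express disparity between coordinates.

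The closest works concern mean estimation. PLAN [7] attains a privacy error proportional to the $\ell_1$-norm of the coordinate-wise standard deviations, up to polylogarithmic factors. Its analysis assumes that estimates of these deviations are given, that the distribution is well concentrated, and that there are $\tilde\Omega(\sqrt K)$ samples. Dagan et al. [8] remove the dimension when the covariance is known. For unknown covariance, they learn the largest variances privately and retain a $K^{1/4}$ term. Gaucher et al. [9] show that dimension dependence is unavoidable for Gaussian means with unknown covariance. These works measure spread around an unknown centre. Clipping thresholds are measured from the origin, and we show that this permits dimension-free adaptation on arbitrary data.

We use several known ideas. Thresholded histograms are due to [10] and were used for range finding in [11]. Our scale search is the AboveThreshold procedure [2]. The union bound over many queries is avoided in [12], [13], with bounded noise in [12]. Noise with a shared random width occurs in the $\ell_\infty$ mechanism [14], and shared noise is used for sparse histograms in [15]. Our lower bounds use fingerprinting [16] with group privacy [14], averaging over large histograms [17], and packing [18]. For ordinary histograms, the cost of an unknown support is studied in [19].

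### B. Motivations

The difficulty of determining the profile is noted in [1], where each entry is estimated with an equal share of the budget in the coordinate descent application. Equal sharing can undo the gain. Even with advanced composition, each threshold may then clip about $\sqrt K/\epsilon$ records. The resulting bias can reach $\sqrt K\|\lambda\|_2/\epsilon$, which is the order of the error of i.i.d. noise.

The budget for learning the profile must therefore be allocated according to the profile. This circularity can be broken because the optimal noise for a coordinate depends on the other coordinates only through one scalar.

### C. Outline of our results

(i) We privately learn a profile that, with probability one, is within a constant factor of the best profile for the dataset (Theorem 2).

(ii) Compared with the i.n.i.d. Gaussian mechanism for any profile $\lambda$ chosen in hindsight, the resulting mechanism loses a constant factor and an additive $\log(1/\delta)\|\lambda\|_p/\epsilon$ (Corollary 3).

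(iii) This error is optimal for every profile, even if only its scale is unknown, or, in high dimensions, only its ordering (Theorem 4).

(iv) Under pure DP, we find the optimal error for an unknown ordering, for every profile and dimension (Theorem 5).

To our knowledge, no dimension-free oracle inequality for coordinate-wise clipping was previously known.

### D. Basic notations

We fix $p\in[1,\infty)$ and $\epsilon\in(0,1]$, and define $r$ and $s$ by
$$\frac1r=\frac1p+\frac12,\qquad \frac1s=\frac1p+1 .$$
Thus $r\ge 2/3$ and $r/p+r/2=1$. For $p=2$, we have $r=1$ and $s=2/3$. Under approximate DP, $\delta\in(0,1/2]$ and $L=\log(1/\delta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $p$. We write $[a]_+=\max(a,0)$, $\odot$ for the entrywise product, and $\|y\|_0$ for the number of non-zero entries of $y$.

### E. Organization of the paper

Section II gives the background. Section III presents the algorithm, and Section IV proves its optimality. Section V treats pure DP. Section VI discusses consequences and limitations, and Section VII concludes.

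## II. Background and Mechanisms with a Public Profile

A dataset $\mathcal D$ is a finite multiset of records in $\mathbb R^K$. Neighbouring datasets differ by the insertion of one record. The query is $f(\mathcal D)=\sum_{x\in\mathcal D}x$.

**Definition 1** ([2]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(\mathcal D)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal M(\mathcal D')\in S\}+\delta$ for all neighbours $\mathcal D,\mathcal D'$ and all events $S$. It is $\epsilon$-DP if $\delta=0$.

We write $P\preceq_{\epsilon,\delta}Q$ if some measure $\tilde P\le P$ of mass at least $1-\delta$ satisfies $\tilde P\le e^\epsilon Q$. This implies the inequality in Definition 1 and survives post-processing. Multiplying the sub-measures shows that the parameters add under adaptive composition. For this, a later step needs to satisfy the relation only after histories that are possible under $P$.

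Clipping coordinate $i$ to $[-\lambda_i,\lambda_i]$ changes $f_i(\mathcal D)$ by at most
$$b_i(\lambda)=\sum_{x\in\mathcal D}\big[|x_i|-\lambda_i\big]_+ ,$$
with equality for non-negative data. By [1], the optimal i.n.i.d. Gaussian scales for the clipped sum are
$$\sigma_i=\lambda_i^{r/p}\,\|\lambda\|_r^{r/2}/\mu_0,\tag{1}$$
where $\mu_0$ depends only on $(\epsilon,\delta)$ and $1/\mu_0\lesssim\sqrt L/\epsilon$. This noise has expected $\ell_p$-norm $\lesssim\sqrt L\|\lambda\|_r/\epsilon$. The corresponding bound for the $\epsilon$-DP i.n.i.d. Laplace mechanism is $\|\lambda\|_s/\epsilon$.

**Definition 2.** The *cost* of a profile $\lambda\in\mathbb R_+^K$ on $\mathcal D$ is
$$\mathrm{cost}_{\mathcal D}(\lambda)=\|b(\lambda)\|_p+\Phi(\lambda),\qquad \Phi(\lambda)=\frac{\sqrt L\,\|\lambda\|_r+L\,\|\lambda\|_p}{\epsilon}.$$
We denote by $\mathrm{Err}(\mathcal M,\lambda)$ the supremum of $\mathbb E\|\mathcal M(\mathcal D)-f(\mathcal D)\|_p$ over datasets whose records satisfy $|x_i|\le\lambda_i$ for all $i$. Privacy is always required on all datasets.

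## III. Learning the Sensitivity Profile

In this section, we set
$$\alpha=\epsilon/7,\qquad \Lambda=\log(7/\delta),\qquad g=A\Lambda/\alpha,$$
where $A\ge6$ is an absolute constant fixed in the proof of Lemma 1.

### A. Selection with non-identical thresholds

Consider countably many cells $c$ with public weights $w_c\in(0,1]$ and counts $N_c\ge0$, finitely many of which are non-zero. Put $R_c=g/\sqrt{w_c}$.

Draw one variable $t$ with density proportional to $e^{-\alpha t}$ on $[1,g]$. Given $t$, draw independent variables $Z_c$ on $[-R_c-t,\,R_c+t]$ with densities proportional to
$$\varphi_c(z)=\frac g{R_c}+\Big[1-\frac{|z|}{R_c}\Big]_+^2 .$$
Output the set $\mathcal S(N)=\{c:N_c+Z_c>8R_c\}$.

**Lemma 1.** *A cell with $N_c\le6R_c$ is never selected, and a cell with $N_c>10R_c$ is always selected. If $\|N-N'\|_\infty\le1$ and*
$$\sum_{c:\,N_c>5R_c}w_c\le\Lambda,\tag{2}$$
*then $\mathcal S(N)\preceq_{3\alpha,\,2e^{-\Lambda}}\mathcal S(N')$.*

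*Proof.* See the Appendix. ∎

### B. The algorithm and its oracle inequality

All variables $\nu$ below are independent, with density proportional to $e^{-\alpha|z|}$ on $[-g,g]$.

**Algorithm 1.**

1. *Range.* For $j\in\mathbb Z$, let bucket $j$ consist of the $n_j$ records with $g^{j-1}<\|x\|_p\le g^j$. Find the largest $j$ with $n_j+\nu_j>g$. If there is none, return $\hat\lambda=0$. Otherwise, put $\Delta=g^j$ and $\mathcal D_0=\{x\in\mathcal D:\|x\|_p\le\Delta\}$. The cells are the pairs $(i,\tau)$, where $i$ is a coordinate and $\tau\in2^{\mathbb Z}$. Their counts are
$$N_{i,\tau}=\#\{x\in\mathcal D_0:\tau/2<|x_i|\le\tau\}.$$

2. *Scale.* For $B>0$, define
$$w_\tau(B)=\min\{1,(\tau/B)^r\},\qquad R_\tau(B)=g/\sqrt{w_\tau(B)}.$$
For $k\ge0$, put $B_k=2^k\Delta/g^3$, and let $u_k$ be the least integer $u\ge0$ such that
$$\sum_{(i,\tau):\,N_{i,\tau}>R_\tau(B_k)+u}w_\tau(B_k)\le\Lambda .$$
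Let $\hat k$ be the first $k$ with $u_k+\nu'_k\le\nu'+2g$, and put $B=B_{\hat k}$.

3. *Profile.* Run the selection of Lemma 1 with the weights $w_\tau(B)$. Return as $\hat\lambda_i$ the largest $\tau$ for which $(i,\tau)$ is selected, or $0$ if there is none.

For $\tau\le B$, the quantity $\tau R_\tau(B)$ mimics the scale that (1) assigns to sensitivity $\tau$ when $\|\lambda\|_r=\Lambda^{1/r}B$. Step 2 thus learns the one scalar on which the optimal allocation depends.

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-DP. For every dataset $\mathcal D$, with probability one,*
$$\mathrm{cost}_{\mathcal D}(\hat\lambda)\lesssim\inf_{\lambda\in\mathbb R_+^K}\mathrm{cost}_{\mathcal D}(\lambda).$$

*Proof of privacy.* Since $\alpha g=A\Lambda$, $A\ge6$ and $\Lambda\ge1$,
$$\mathbb P\{\nu<-g+2\}\le\frac{\alpha e^{-\alpha(g-2)}}{1-e^{-\alpha g}}\le\frac{2e^2A\Lambda e^{-A\Lambda}}{g}\le\frac{e^{-\Lambda}}g.\tag{3}$$
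Fix neighbours $\mathcal D,\mathcal D'$. At most one bucket count differs between them, and it differs by one. By (3) and symmetry, Step 1 satisfies $\preceq_{\alpha,e^{-\Lambda}}$.

Given $\Delta$, every cell count changes by at most one, and hence so does every $u_k$. The sequence $u_k$ is non-increasing and eventually zero. Step 2 stops no later than its first zero, and $u_{\hat k}\le4g$.

We next count the indices that Step 2 can return on $\mathcal D$. Non-empty cells have $\tau<2\Delta$. If $B_k\ge2\Delta$, they therefore satisfy
$$R_\tau(B_{k+7})=2^{7r/2}R_\tau(B_k)\ge5R_\tau(B_k)\ge R_\tau(B_k)+4g .$$
For such $k$, the inequality $u_k\le4g$ implies $u_{k+7}=0$. Hence, at most $3\log_2g+10\le3g$ indices are possible.

Suppose Step 2 returns $k$ on $\mathcal D$. Replacing $(\nu',\nu'_k)$ by $(\nu'-1,\nu'_k-2)$ makes it return $k$ on $\mathcal D'$. This changes the noise density by a factor of at most $e^{3\alpha}$, unless $\nu'$ or $\nu'_k$ is below $-g+2$. By (3) and a union bound over $\nu'$ and the possible indices, Step 2 satisfies $\preceq_{3\alpha,4e^{-\Lambda}}$.

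Finally, $u_{\hat k}\le4g\le4R_\tau(B)$ implies (2) after every history possible on $\mathcal D$. Lemma 1 then applies to Step 3. The parameters add to $(7\alpha,7e^{-\Lambda})=(\epsilon,\delta)$.

*Proof of accuracy.* Fix $\lambda$, write $b=b(\lambda)$, and put
$$E=\|b\|_p+g\|\lambda\|_r/\sqrt\Lambda+g\|\lambda\|_p\asymp\mathrm{cost}_{\mathcal D}(\lambda).$$
Every record satisfies $|x_i|\le b_i+\lambda_i$, and hence $\|x\|_p\le E$.

*(a) Discarded records.* Consider the non-zero records outside $\mathcal D_0$, or all of them if Step 1 returns $0$. Each of their buckets has at most $2g$ records. Let $j^*$ be the highest non-empty bucket, so that $g^{j^*-1}<E$.

In buckets $j^*$ and $j^*-1$, the absolute values of these records sum entrywise to at most $b+4g\lambda$. In the lower buckets, their norms sum to at most $2gE\sum_{l\ge1}g^{-l}\le4E$. The discarded records therefore contribute at most $8E$ to $\|b(\hat\lambda)\|_p$. This completes the proof if Step 1 returns $0$.

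Call a cell *high* if $\tau\ge4\lambda_i$, and *low* otherwise. Each entry in a high cell exceeds $\lambda_i$ in magnitude by at least $\tau/4$, so
$$\sum_{\tau\ge4\lambda_i}\tau N_{i,\tau}\le4b_i.\tag{4}$$
We also have, for every $B>0$,
$$\tau R_\tau(B)=g\max\{\tau,\;B^{r/2}\tau^{r/p}\}\ge gB\,w_\tau(B)^{1/p}.\tag{5}$$

*(b) The scale.* We claim that the chosen $B$ satisfies
$$gB\Lambda^{1/p}\lesssim E.\tag{6}$$
If $\hat k=0$, the left side is at most $\Delta/g$, because $\Lambda\le g$. The bucket chosen in Step 1 is non-empty, so $\Delta/g<E$.

If $\hat k>0$, then $u_{\hat k-1}\ge1$. Thus, at $B'=B/2$, the cells with $N_{i,\tau}>R_\tau(B')$ have total weight above $\Lambda$. By (4) and (5), the high cells among them have total weight at most
$$\sum_{\text{high }(i,\tau)}\Big(\frac{\tau N_{i,\tau}}{gB'}\Big)^p\le\Big(\frac{4E}{gB'}\Big)^p .$$
The low cells have total weight at most
$$\sum_i\sum_{\tau<4\lambda_i}\Big(\frac\tau{B'}\Big)^r\lesssim\Big(\frac{\|\lambda\|_r}{B'}\Big)^r\le\Big(\frac{\sqrt\Lambda\,E}{gB'}\Big)^r .$$
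One of the two weights exceeds $\Lambda/2$, and either case gives (6).

*(c) The bias.* An entry of $\mathcal D_0$ that is clipped by $\hat\lambda$ lies in an unselected cell, whose count is at most $10R_\tau(B)$. By (4) and (5), the contribution of $\mathcal D_0$ to $b_i(\hat\lambda)$ is at most
$$4b_i+10\sum_{\tau<4\lambda_i}\tau R_\tau(B)\lesssim b_i+g\lambda_i+gB^{r/2}\lambda_i^{r/p}.$$
By (6), the last term has $\ell_p$-norm
$$gB^{r/2}\|\lambda\|_r^{r/p}=\big(gB\Lambda^{1/p}\big)^{r/2}\big(g\|\lambda\|_r/\sqrt\Lambda\big)^{r/p}\lesssim E .$$
Together with (a), this gives $\|b(\hat\lambda)\|_p\lesssim E$.

*(d) The size of $\hat\lambda$.* A selected cell has count above $g$. If $(i,\hat\lambda_i)$ is high, (4) gives $g\hat\lambda_i\le4b_i$. Otherwise, $\hat\lambda_i\le4\lambda_i$. Hence $g\|\hat\lambda\|_p\le4E$.

By (2), we have $\sum_i\min\{1,(\hat\lambda_i/B)^r\}\le\Lambda$. The entries of $\hat\lambda$ not exceeding $B$ thus have $\ell_r$-norm at most $\Lambda^{1/r}B$. There are at most $\Lambda$ other entries, and Hölder's inequality bounds their $\ell_r$-norm by $\sqrt\Lambda\|\hat\lambda\|_p$. Therefore,
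$$g\|\hat\lambda\|_r/\sqrt\Lambda\lesssim gB\Lambda^{1/p}+g\|\hat\lambda\|_p\lesssim E .$$
Thus $\Phi(\hat\lambda)\lesssim E$. These bounds hold for all $\lambda$ simultaneously. ∎

**Corollary 3.** *There is an $(\epsilon,\delta)$-DP mechanism such that, for every dataset,*
$$\mathbb E\|\mathcal M(\mathcal D)-f(\mathcal D)\|_p\lesssim\inf_{\lambda\in\mathbb R_+^K}\Big\{\|b(\lambda)\|_p+\frac{\sqrt L\,\|\lambda\|_r+L\|\lambda\|_p}{\epsilon}\Big\}.$$
*In particular, $\mathrm{Err}(\mathcal M,\lambda)\lesssim\Phi(\lambda)$ for all $\lambda$ simultaneously.*

*Proof.* Run Algorithm 1 with parameters $(\epsilon/2,\delta/2)$. Clip at $\hat\lambda$ and add the noise (1) with the remaining budget. Given $\hat\lambda$, the expected error is $\lesssim\mathrm{cost}_{\mathcal D}(\hat\lambda)$. ∎

**Remark 1.** For $p=2$, adaptation costs only a constant factor whenever the effective dimension $\|\lambda\|_1^2/\|\lambda\|_2^2$ is at least $L$. For every profile, the loss relative to the Gaussian bound is at most a factor $O(\sqrt L)$.

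## IV. Analysis of Optimality

We now show that $\Phi$ cannot be improved for any profile, even when most of the profile is disclosed. Let $\lambda_\pi$ denote $\lambda$ with its entries permuted by $\pi$.

**Theorem 4.** *Let $\delta\le\min\{\epsilon^2,10^{-6}\}$. For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ and every profile $\lambda\ne0$:*

*(a) $\sup_{0<\gamma\le1}\mathrm{Err}(\mathcal M,\gamma\lambda)/\gamma\gtrsim\Phi(\lambda)$.*

*(b) If $K\ge\|\lambda\|_0/\delta$, then $\max_\pi\mathrm{Err}(\mathcal M,\lambda_\pi)\gtrsim\Phi(\lambda)$.*

*Proof.* Put $n=\lfloor L/(4\epsilon)\rfloor\asymp L/\epsilon$. For datasets that differ by $n$ insertions, group privacy gives
$$\mathbb P\{\mathcal M(\mathcal D)\in S\}\le\delta^{-1/4}\big(\mathbb P\{\mathcal M(\mathcal D')\in S\}+\sqrt\delta\big),\tag{7}$$
since $e^{n\epsilon}\le\delta^{-1/4}$ and $\delta/\epsilon\le\sqrt\delta$. If the probability on the right is at most $\sqrt\delta$, the one on the left is at most $0.1$.

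*The term $L\|\lambda\|_p/\epsilon$.* For a record $x$, let $S_x$ be the open $\ell_p$-ball with centre $nx$ and radius $n\|x\|_p/2$. For (a), consider the records $3^{-j}\lambda$ with $j\ge0$. For (b), consider $\lfloor1/\delta\rfloor$ permutations of $\lambda$ with disjoint supports. In both cases, the balls are disjoint, so some $x$ has $\mathbb P\{\mathcal M(\emptyset)\in S_x\}\le\sqrt\delta$. By (7), the expected error on $n$ copies of $x$ is at least $0.45\,n\|x\|_p$.

*The term $\sqrt L\|\lambda\|_r/\epsilon$.* Put $V=64L$. We may assume $\|\lambda\|_r\ge8\sqrt V\|\lambda\|_p$, as otherwise the preceding term is already of order $\Phi(\lambda)$. We bound $\mathrm{Err}(\mathcal M,\lambda)$ itself, ignoring coordinates with $\lambda_i=0$. Define
$$q_i=\lambda_i^r/\|\lambda\|_r^r,\qquad v_i=\sqrt{Vq_i},\qquad a_i=n\lambda_i/v_i,\qquad I=\{i:v_i\le1\}.$$
Fewer than $V$ coordinates lie outside $I$. By Hölder's inequality, the restriction of $\lambda$ to them has $\ell_r$-norm at most $\sqrt V\|\lambda\|_p\le\|\lambda\|_r/8$. Hence $\sum_{i\in I}q_i\ge1-8^{-r}\ge3/4$.

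Let $\mathcal H$ contain each record $(\pm\lambda_i)_i$ with an independent multiplicity, uniform on $\{1,\dots,10n\}$. Let $\xi$ be an independent uniform sign vector, and form $\mathcal H^+$ by inserting $n$ copies of $\lambda\odot\xi$. With $\chi$ denoting clipping to $[-1,1]$, put
$$W(y)=\sum_{i\in I}v_i\,\xi_i\,\chi(y_i/a_i).$$
The error $Z=\mathcal M(\mathcal H)-f(\mathcal H)$ is independent of $\xi$. Hoeffding's inequality gives $\mathbb P\{W(Z)>V/8\}\le e^{-V/128}=\sqrt\delta$. Averaging (7) over $(\mathcal H,\xi)$ then gives
$$\mathbb P\big\{W\big(\mathcal M(\mathcal H^+)-f(\mathcal H)\big)>V/8\big\}\le0.1 .$$
Now $f(\mathcal H)=f(\mathcal H^+)-n\lambda\odot\xi$, and the laws of $(\mathcal H^+,\xi)$ and $(\mathcal H,\xi)$ are within total variation distance $0.1$. Therefore,
$$\mathbb P\{W(Z+n\lambda\odot\xi)>V/8\}\le0.2.\tag{8}$$

Condition on $Z$ and write $z_i=Z_i/a_i$. The statistic in (8) has variance at most $V$ and mean
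$$\sum_{i\in I}\frac{v_i}2\big(\chi(z_i+v_i)-\chi(z_i-v_i)\big)\ge\frac V2\sum_{i\in I:\,|z_i|\le1}q_i .$$
If $\sum_{i:|z_i|>1}q_i\le1/4$, this mean is at least $V/4$. By Chebyshev's inequality, the statistic then exceeds $V/8$ with probability at least $1-1/L\ge0.9$. So (8) forces $\sum_{i:|z_i|>1}q_i>1/4$ with probability at least $1/2$.

Finally, $a_i^p=q_i\,(n\|\lambda\|_r/\sqrt V)^p$. On the last event, we thus have $\|Z\|_p\ge n\|\lambda\|_r/(4\sqrt V)\asymp\sqrt L\|\lambda\|_r/\epsilon$. ∎

## V. Unknown Locations under Pure Differential Privacy

When $\delta=0$, the disjoint-ball argument works for every $n$, so no mechanism adapts to all scales. We therefore disclose the sorted values $\lambda_1\ge\dots\ge\lambda_K\ge0$ and hide only their locations. Let $h_i=i\log(eK/i)$.

**Theorem 5.** *For every $K$ and every sorted profile $\lambda$,*
$$\inf_{\mathcal M\ \epsilon\text{-DP}}\ \max_\pi\,\mathrm{Err}(\mathcal M,\lambda_\pi)\asymp\frac{\|\lambda\|_s+\|h\odot\lambda\|_p}{\epsilon}.$$

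The first term is the i.n.i.d. Laplace error of [1]. The cost of locating the coordinates is again additive.

*Proof.* The lower bound is proved in the Appendix. For the upper bound, we release the positive and negative parts separately, each with budget $\epsilon/2$. We may thus assume that the records are non-negative. Put $\alpha=\epsilon/4$.

*Layers.* Let $a_j=\lambda_{2^j}$ for $1\le2^j\le K$, and $a_j=0$ for larger $j$. Let $k_j=\min\{2^{j+1}-1,K\}$. For each $j$ with $a_j>a_{j+1}$, layer $j$ of an entry $x_i$ is $\min\{[x_i-a_{j+1}]_+,\,a_j-a_{j+1}\}$. The layers add up to $x_i$ whenever $x_i\le\lambda_1$.

Sum layer $j$ over the records, divide by $a_j-a_{j+1}$, and round down. From every entry of this vector, subtract its $(k_j+1)$-th largest entry (zero if $k_j=K$), and take positive parts. Call the result $c_j\in\mathbb Z^K$.

Then $\|c_j\|_0\le k_j$. Inserting a record raises both terms of each subtraction by $0$ or $1$, so $c_j$ has $\ell_\infty$-sensitivity at most one. If the records are bounded by some $\lambda_\pi$, layer $j$ occupies at most $k_j$ coordinates and the subtraction has no effect.

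*A monotone family of measures.* Fix integers $k\le K$ and $\rho\ge1$, and a non-negative integer vector $c$ with $\|c\|_0\le k$. For integers $t\ge0$, define a measure $Q_t(\cdot\mid c)$ on $\mathbb Z^K$ as follows.

- If $t<\rho$, add independent uniform noise from $\{-\rho-t,\dots,\rho+t\}$ to each entry of $c$. Replace all results that are at most $2\rho$ by zero. Let $Q_t$ be the resulting law multiplied by $(2\rho+2t+1)^{2k}$.
- If $t\ge\rho$, give mass $(4\rho)^{2k-\|y\|_0}$ to each $y$ with $\|y\|_0\le k$ and $\|y-c\|_\infty\le3\rho+t$.

In the first case, zero entries of $c$ remain zero. So in both cases, every $y$ in the support satisfies $\|y\|_0\le k$ and $\|y-c\|_\infty\le3\rho+t$. We claim that, for two such vectors with $\|c-c'\|_\infty\le1$,
$$Q_t(y\mid c)\le Q_{t+1}(y\mid c').\tag{9}$$

Let $U$ be the union of the two supports, so that $|U|\le2k$. For $t<\rho$, the value $Q_t(y\mid c)$ equals $(2\rho+2t+1)^{2k-|U|}$ times the number of $z\in\mathbb Z^U$ that satisfy $\|z-c\|_\infty\le\rho+t$ and are thresholded to $y$. This proves (9) when $t+1<\rho$. It also gives $Q_t(y\mid c)\le(4\rho)^{2k-\|y\|_0}$, which proves (9) when $t+1=\rho$. For $t\ge\rho$, (9) follows from the triangle inequality.

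The total mass of $Q_0$ is $(2\rho+1)^{2k}$. For $t\ge\rho$, there are at most $e^{h_k}$ possible supports and at most $9t$ values for each non-zero entry. The mass is then at most $e^{h_k}(4\rho)^{2k}(9t/(4\rho))^k$. Using $\log(9x)\le3x$ for $x\ge1$, we obtain, for all $t$,
$$\frac{Q_t(\mathbb Z^K\mid c)}{Q_0(\mathbb Z^K\mid c)}\le\exp\Big(\frac{3kt}\rho+h_k\mathbf 1\{t\ge\rho\}\Big).\tag{10}$$

*The mechanism.* Put $\Gamma=\sum_j2^ja_j^s\le2\|\lambda\|_s^s$. Let $Q_{j,t}$ be the above measure with parameters $k_j$ and
$$\rho_j=\Big\lceil\frac{24\,\Gamma}{\alpha\,a_j^s}+\frac4\alpha\sum_{l\le j}h_{k_l}\Big\rceil .$$
Draw $(t,(y_j)_j)$ with probability proportional to $e^{-\alpha t}\prod_jQ_{j,t}(y_j\mid c_j)$, and release $\sum_j(a_j-a_{j+1})y_j$.

By (9), the unnormalized weight of $(y_j)_j$, summed over $t$, changes by a factor of at most $e^\alpha$ between neighbours. So does the normalizing constant. The release is therefore $2\alpha$-DP.

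*Accuracy.* The choice of $\rho_j$ ensures that
$$\sum_j\frac{3k_j}{\rho_j}\le\frac\alpha4,\qquad\sum_{j:\,\rho_j\le t}h_{k_j}\le\frac{\alpha t}4 .$$
By (9) and (10), the mass of the product measure at $t$ is between $1$ and $e^{\alpha t/2}$ times its mass at $0$. Hence, the distribution is well defined, each value $t$ has probability at most $\alpha e^{-\alpha t/2}$, and $\mathbb E\,t\lesssim1/\alpha$.

Suppose the records are bounded by some $\lambda_\pi$. The error of layer $j$ occupies at most $2k_j$ coordinates, and its entries are at most $\beta_j=a_j(3\rho_j+t+1)$ in magnitude. Group the coordinates by the first layer whose error touches them. Then
$$\|\mathcal M(\mathcal D)-f(\mathcal D)\|_p^p\le\sum_j2k_j\Big(\sum_{l\ge j}\beta_l\Big)^p\lesssim\sum_j2^j\beta_j^p,$$
by Young's convolution inequality with the sequence $(2^{-l/p})_{l\ge0}$.

To bound the right side, we use three facts:

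- $p(1-s)=s$, so $\sum_j2^j(\Gamma a_j^{1-s})^p=\Gamma^{p+1}\lesssim\|\lambda\|_s^p$.
- $h_{k_l}\le2^{l+1}(1+j-l)\log(eK/2^j)$ for $l\le j$, so $\sum_{l\le j}h_{k_l}\lesssim h_{2^j}$.
- $h_i\lambda_i\ge h_{2^j}a_j/2$ for $2^{j-1}<i\le2^j$, so $\sum_j2^j(a_jh_{2^j})^p\lesssim\|h\odot\lambda\|_p^p$.

Since $h_{2^j}\ge1$, the error is $\lesssim\|\lambda\|_s/\alpha+(1/\alpha+t)\|h\odot\lambda\|_p$. Taking expectations proves the upper bound. ∎

## VI. Applications and Discussions

We take $p=2$ throughout this section.

### A. Does the advantage of Laplace noise survive?

For the exponential profile $\lambda_i=e^{-i}$, the Laplace mechanism of [1] has error $O(1/\epsilon)$ in every dimension, whereas the Gaussian bound is $\sqrt L/\epsilon$. This advantage depends on the locations being public. When they are hidden, the optimal $\epsilon$-DP error is $\asymp\log(eK)/\epsilon$ by Theorem 5. For $\delta$ as in Theorem 4 and $K\ge1/\delta$, the optimal $(\epsilon,\delta)$-DP error is $\asymp L/\epsilon$. This follows from Corollary 3 and from Theorem 4(b) applied to $(\lambda_1,0,\dots,0)$.

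For power laws $\lambda_i=i^{-a}$ with $a\ge0$, Theorem 5 gives a threshold at $a=3/2$. The table lists $\epsilon$ times the error for $K\ge2$, up to constants depending on $a$.

| | $a<3/2$ | $a=3/2$ | $a>3/2$ |
|---|---|---|---|
| i.n.i.d. Laplace, public locations | $K^{3/2-a}$ | $\log^{3/2}K$ | $1$ |
| Optimal $\epsilon$-DP, unknown locations | $K^{3/2-a}$ | $\log^{3/2}K$ | $\log K$ |

Among power laws, hiding the locations is costly exactly when the Laplace error is dimension-free.

### B. Mean estimation with unknown scales

Suppose $N\ge2$ independent records share a distribution with $\mathbb P\{|X_i|>tm_i\}\le2e^{-t^2}$ for all $t>0$, where $m$ is unknown and $N$ is public. For $\lambda=m\sqrt{\log N}$, we have $\mathbb E\,b_i\lesssim m_i$ and $\operatorname{Var}b_i\lesssim Nm_i^2$. Corollary 3 therefore estimates the mean with expected error
$$\lesssim\frac{\|m\|_2}{\sqrt N}+\frac{\sqrt{\log N}\,\big(\sqrt L\|m\|_1+L\|m\|_2\big)}{N\epsilon}.$$
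Unlike [7], this needs no estimate of $m$ and no condition relating $N$ to $K$. However, $m$ measures magnitude about the origin, so there is no conflict with [9].

### C. Limitations

The constants have not been optimized, and we make no claim about empirical performance. For signed data, $b(\lambda)$ ignores cancellation among the clipped parts. Finally, the benchmark covers coordinate-wise clipping only. Other clipping sets can be better when the coordinates are strongly coupled.

## VII. Conclusions and Future Directions

Under approximate DP, the gains of non-identical Gaussian noise do not require a public profile. Up to constants, the entire cost of learning the profile is the additive term $\log(1/\delta)\|\lambda\|_p/\epsilon$, and this term is necessary. Under pure DP, the corresponding cost of unknown locations is $\|h\odot\lambda\|_p/\epsilon$.

We leave two questions open. The first is whether a dimension-free oracle inequality holds against clipping to all axis-aligned ellipsoids. The second is whether one holds for $p=\infty$, where our constants diverge.

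## Appendix: Deferred Proofs

*Proof of Lemma 1.* The first assertion follows from $|Z_c|\le R_c+g\le2R_c$. Let $U=\{c:N_c>5R_c\}$. Cells outside $U$ are never selected under either $N$ or $N'$. It therefore suffices to compare the laws of the noisy counts $y=(y_c)_{c\in U}$.

Fix $t$ and a cell, and drop the index $c$. The noise density has normalizing constant
$$J(t)=\frac{2R}3+\frac{2g(R+t)}R,\qquad\text{so}\qquad\frac{J(t+1)}{J(t)}\le1+\frac{3g}{R^2}\le e^{3w/g}.$$
Put $d=N-N'\in[-1,1]$ and $Y=\varphi(Z+d)/\varphi(Z)-1$, with $\varphi$ defined on all of $\mathbb R$. Since $\varphi$ is constant outside $[-R,R]$ and $t\ge1$, we have $\mathbb E\,Y=0$.

The function $\sqrt\varphi$ is $1/R$-Lipschitz. Hence $|Y|\le3\eta$, where $\eta=1/(R\sqrt{\varphi(Z)})\le1/g$. Moreover,
$$\mathbb E\,\eta^2=\frac{2(R+t)}{R^2J(t)}\le\frac6{R^2}.$$
As $|Y|\le3/g$ and $g\ge6$, Taylor's theorem gives $(1+Y)^{-g}\le1-gY+Cg^2Y^2$ for an absolute constant $C$. Thus $\mathbb E(1+Y)^{-g}\le e^{C_0w}$ with $C_0=54C$. We fix $A=\max\{6,C_0+1\}$.

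By conditional independence, (2) and Markov's inequality,
$$\mathbb P\Big\{\prod_{c\in U}(1+Y_c)^{-1}>e^\alpha\Big\}\le e^{C_0\Lambda-\alpha g}\le e^{-\Lambda}.$$
Also, $\mathbb P\{t>g-1\}\le e^{-\alpha(g-2)}\le e^{-\Lambda}$.

Let $P$ and $P'$ be the joint densities of $(t,y)$ under $N$ and $N'$. Note that $|y_c-N_c|\le R_c+t$ implies $|y_c-N'_c|\le R_c+t+1$. Outside the two exceptional events, we therefore have
$$\frac{P(t,y)}{P'(t+1,y)}=e^\alpha\prod_{c\in U}\frac{J_c(t+1)}{J_c(t)}\,(1+Y_c)^{-1}\le e^{2\alpha+3\Lambda/g}\le e^{3\alpha}.$$
Restricting $P$ to the complement of these events and integrating over $t$ gives the required sub-measure. ∎

*Proof of the lower bound in Theorem 5.* Let $\mathcal M$ be $\epsilon$-DP, and suppose that $\mathcal E=\max_\pi\mathrm{Err}(\mathcal M,\lambda_\pi)$ is finite. By privacy and the triangle inequality, the expected errors on $\emptyset$ and $\{\lambda\}$ sum to at least $e^{-\epsilon}\|\lambda\|_p$. Hence $\mathcal E\gtrsim\|\lambda\|_p$. It thus suffices to bound $\mathcal E+\|\lambda\|_p$ from below by each of the two terms.

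*The term $\|h\odot\lambda\|_p/\epsilon$.* Consider the indices $j\ge0$ with $2^j\le\lceil K/2\rceil$. Put $a_j=\lambda_{2^j}$ and $G_j=\{l\in\mathbb N:2^{j-1}<l\le2^j\}$. Give each $l\in G_j$ its own bin of $q_j=\lceil\frac14\sqrt{K/2^j}\rceil$ coordinates. The bins fit, since
$$\sum_{l\le\lceil K/2\rceil}\Big\lceil\tfrac14\sqrt{K/l}\Big\rceil\le K .$$
Indeed, every summand is $1$ if $K\le16$. For $K>16$, use $\sum_{l\le m}l^{-1/2}\le2\sqrt m$.

In each bin $l$, choose an independent uniform signed coordinate vector $e_l$. Let the dataset contain, for each $j$, exactly $n_j=\lfloor\kappa h_{2^j}/\epsilon\rfloor$ copies of $a_j\sum_{l\in G_j}e_l$, where $\kappa>0$ is a small absolute constant. Since $a_j\le\lambda_l$ for $l\in G_j$, this dataset is bounded by some $\lambda_\pi$.

Fix $j$ with $n_ja_j>0$. Decode each $e_l$, $l\in G_j$, by the nearest of the $2q_j$ possible sums in its bin. Let $X$ be the number of correct decodings, and put $\theta=\frac12\log(2q_j)\gtrsim\log(eK/2^j)$.

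If the $n_j$ records are deleted before $\mathcal M$ is run, $X$ is binomial with success probability $e^{-2\theta}$. Jensen's inequality and group privacy give
$$\theta\,\mathbb EX\le\epsilon n_j+|G_j|\log\big(1+e^{-\theta}(1-e^{-\theta})\big)\le\epsilon n_j+|G_j|\,\theta/\sqrt2 .$$
For small enough $\kappa$, this yields $\mathbb EX\le0.8|G_j|$.

Each wrong decoding forces an $\ell_p$-error of at least $n_ja_j/2$ in its bin. As $x^{1/p}\ge x$ on $[0,1]$, the expected $\ell_p$-error over the bins of $G_j$ is at least $0.1\,|G_j|^{1/p}n_ja_j$. These sets of coordinates are disjoint, so Jensen's inequality gives
$$10\,\mathcal E\ge\Big(\sum_j|G_j|(n_ja_j)^p\Big)^{1/p}\ge\frac\kappa\epsilon\Big(\sum_j|G_j|(h_{2^j}a_j)^p\Big)^{1/p}-\|\lambda\|_p .$$
Every $i\le K$ satisfies $2^j\le i\le2^{j+2}$ for one of our indices $j$, and then $h_i\lambda_i\le4h_{2^j}a_j$. The last sum is therefore $\gtrsim\|h\odot\lambda\|_p^p$.

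*The term $\|\lambda\|_s/\epsilon$.* This term arises even with public locations. Ignore coordinates with $\lambda_i=0$. Let $\mathcal H$ contain each record $\lambda\odot v$, $v\in\{0,1\}^K$, with an independent multiplicity uniform on $\{1,\dots,T\}$, where $T\ge2^K/\epsilon$. Put
$$Z_i=\big\lfloor(\mathcal M_i(\mathcal H)-f_i(\mathcal H))/\lambda_i\big\rfloor .$$
Inserting $\lambda\odot v$ changes the law of $\mathcal H$ by $1/T$ in total variation. Privacy thus gives, for every set $S$,
$$\mathbb P\{Z\in S\}\le e^\epsilon\big(\mathbb P\{Z\in S-v\}+1/T\big).$$

Let $m_i$ be a mode of $Z_i$. Define $S_v$ by the conditions $z_i\le m_i$ where $v_i=1$ and $z_i\ge m_i$ where $v_i=0$. The sets $S_v-v$ are disjoint, and a point $z$ lies in exactly $2^{\#\{i:z_i=m_i\}}$ of the sets $S_v$. Summing over $v$ gives $\mathbb E\,2^{\#\{i:Z_i=m_i\}}\le e^{2\epsilon}$. By Jensen's inequality, $\sum_i\mathbb P\{Z_i=m_i\}\le3\epsilon$.

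Let $d_i=\mathbb E|\mathcal M_i(\mathcal H)-f_i(\mathcal H)|$, so that $\|d\|_p\le\mathcal E$. By Markov's inequality, $Z_i$ lies with probability at least $1/2$ in a set of at most $4d_i/\lambda_i+2$ integers. Hence $\mathbb P\{Z_i=m_i\}\ge\lambda_i/(8(d_i+\lambda_i))$. Hölder's inequality now gives
$$\|\lambda\|_s\le\Big(\sum_i\frac{\lambda_i}{d_i+\lambda_i}\Big)\|d+\lambda\|_p\le24\,\epsilon\,(\mathcal E+\|\lambda\|_p).\qquad∎$$
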